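# Glauber Dynamics Without a Clock: Universal Generation via a Single Gibbs Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Glauber Generative Model (GGM) of Varma, Nagaraj and Shanmugam turns noise into a sample from any distribution on sequences of length $L$ with $\tilde O(L)$ heat bath updates. Each update uses a different measure, and this time dependence is credited with avoiding exponentially slow mixing. We ask what can be generated when the measure is held fixed but need not equal the target. We show that **one round-robin sweep of one fixed Gibbs measure carries any initial distribution exactly to any fully supported target**, without hidden variables or extra tokens. With uniformly random positions, $O(L\log L/\delta^2)$ updates reach any target to accuracy $\delta$, for every vocabulary size, and a polynomial dependence on $1/\delta$ is necessary. If a binary classifier decides when to stop, $L(1+\log L)$ expected updates suffice. This last sampler has a simulation-free convex training loss whose excess value bounds the KL error. Finally, we show that some targets can be generated this quickly only by measures that are far from them.

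## 1 Introduction

Glauber dynamics repeatedly selects a position and resamples its token from the conditional distribution of a measure $\mu$. The classical way to sample a target $P^*$ is to take $\mu=P^*$ and wait for the chain to mix, which can take time exponential in $L$.

Varma et al. (2025, Section 2.2) make two changes to this procedure. They visit positions in round-robin order, and they change the measure at every step. With a perfectly trained model, their sampler has total variation error $\delta$ after $O(L\log(L/\delta))$ steps for every target. It also substantially outperforms time-independent Glauber dynamics run with BERT.

That comparison leaves one possibility untested. GGM starts from a known noise distribution and stops at a known time. A time-independent chain used in the same way has no reason to take $\mu=P^*$. We therefore ask:

> *Which distributions can the Glauber dynamics of a single measure produce from noise in $\tilde O(L)$ steps?*

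Counting parameters leaves no slack, since $\mu$ has exactly as many degrees of freedom as $P^*$. The state also has no spare coordinate in which to keep time. Nevertheless, every distribution can be produced.

### 1.1 Related Work

**Glauber Dynamics for Generation:** Wang and Cho (2019) generate text by Gibbs sampling from BERT. Sana et al. (2026) prove $O(L\log L)$ mixing for such chains under a bounded influence condition, and slow mixing under a margin condition. Kathuria and Kumar (2026) build a time-dependent Glauber model from a pretrained language model. Our near-linear bounds need neither time dependence nor a condition on the target.

**Short-Run Markov Chains:** The idea of using a non-convergent chain as a generator comes from Nijkamp et al. (2019). Agoritsas et al. (2023) show that, at a fixed point of short-run training, the sampler reproduces the fitted statistics. Closest to our question, Banerjee et al. (2026) learn energies for finite Metropolis runs. On small binary models they find that these energies beat the equilibrium-correct one. None of these works determines which distributions are attainable. Theorems 1 and 2 do so for heat bath updates.

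**Removing the Time Input:** Masked diffusion needs no time input because its mask tokens record progress (Zheng et al., 2024). Blind Gaussian denoisers can infer the noise level when the data have low intrinsic dimension (Kadkhodaie et al., 2026). Neither mechanism is available here.

**Stopping Rules:** Realizing an occupation measure by a state-dependent stopping rule is classical (Lovász and Winkler, 1995). It also underlies GFlowNets (Bengio et al., 2021) and the stopping classifiers of Korolev et al. (2026). Section 3.4 combines this device with moment matching for choice models on graphs (Kumar et al., 2015; Maystre and Grossglauser, 2017).

### 1.2 Our Contributions

We separate the effects of the two changes made in GGM (Table 1). With a round-robin scan, time dependence adds no expressive power. With a random scan and a fixed number of steps, it does not improve the order in $L$, but it improves the dependence on accuracy exponentially. A stopping classifier removes this remaining advantage.

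*Table 1: Updates needed to reach an arbitrary target to accuracy $\delta$.*

| Scan | Measure | Updates | Source |
|---|---|---|---|
| Round robin | time dependent | $O(L\log(L/\delta))$ | Varma et al. (2025) |
| Round robin | **fixed** | $L$, which is optimal | Theorem 1 |
| Random | time dependent | $O(L\log(L/\delta))$ | Remark 3 |
| Random | **fixed** | $O(L\log L/\delta^2)$ | Theorem 2 |
| Random | **fixed** | $\Omega(L\log L/\delta)$ for the worst noise | Theorem 4 |
| Random, with stopping classifier | **fixed** | at most $L(1+\log L)$ on average | Theorem 3 |

## 2 Problem Setup

### 2.1 Notation

Let $\mathcal X$ be a set of $q\ge2$ tokens, let $L\ge2$, and put $\Omega=\mathcal X^L$. We write $x_{-i}$ for $x$ with position $i$ removed, and $x^{i\to a}$ for $x$ with that position set to $a$. The Hamming distance is $d(x,y)$. We use $\mathbb 1_A$ for the indicator of a set and $\mathbb 1_x$ for a point mass. Put $\operatorname{osc}f=\max f-\min f$ and
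$$h=\sum_{k=1}^L\frac1k\le1+\log L .$$

Unless stated otherwise, the noise is $\nu=\Pi^{\otimes L}$, where $\Pi$ is a distribution on $\mathcal X$ with smallest probability $\Pi_{\min}>0$.

For $\delta\in(0,1)$, a distribution $Q$ is **$\delta$-accurate** if $Q(x)\ge(1-\delta)P^*(x)$ for every $x$. This implies both $\mathsf{TV}(Q,P^*)\le\delta$ and $\mathsf{KL}(P^*\|Q)\le\log\frac1{1-\delta}$.

### 2.2 Glauber Dynamics

A Gibbs measure is a function $\mu:\Omega\to(0,\infty)$, not necessarily normalized. Its conditionals are
$$\mu(a\mid x_{-i})=\frac{\mu(x^{i\to a})}{\sum_b\mu(x^{i\to b})}.$$
The kernel $G_i^\mu$ resamples position $i$ from this distribution. The random scan kernel is $G^\mu=\frac1L\sum_iG_i^\mu$. We drop the superscript when $\mu$ is clear.

Each $G_i$ preserves $\mu$ and is an orthogonal projection for the inner product $\langle f,g\rangle_\mu=\sum_x\mu(x)f(x)g(x)$. Hence $G$ is self-adjoint with spectrum in $[0,1]$, and
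$$t\mapsto\langle f,G^tf\rangle_\mu\quad\text{is non-increasing for every }f. \tag{1}$$

## 3 Generation with a Single Gibbs Measure

### 3.1 Reduction to Hitting a Set

We first show that it is enough to steer the chain into a prescribed set, without controlling where in that set it lands.

Let $S$ be the support of $P^*$, and let $\Delta$ be the simplex of distributions on $S$. For $w\in\Delta$, write $D_w=\{y:w_y>0\}$. The parameter $\lambda$ in the next lemma is needed only for the random scan.

**Lemma 1.** *Let $Q_{w,\lambda}$ be a distribution on $\Omega$ and $\psi(w,\lambda)$ a real number, both continuous in $(w,\lambda)\in\Delta\times[0,1]$. Suppose that $\psi(w,0)\ge0\ge\psi(w,1)$ for all $w$, and that*
$$\psi(w,\lambda)=0\ \Longrightarrow\ Q_{w,\lambda}(D_w)\ge1-\delta .$$
*Then some $Q_{w,\lambda}$ is $\delta$-accurate. If $\delta<\min_{x\in\Omega}P^*(x)$, then some $Q_{w,\lambda}$ equals $P^*$.*

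*Proof.* We use the standard equilibrium argument of Nash (1951) and Hartman and Stampacchia (1966). For $y\in S$, put $\varphi_y=Q_{w,\lambda}(y)/P^*(y)$. By Brouwer's theorem, the map
$$(w,\lambda)\mapsto\big(\operatorname{proj}_\Delta(w-\varphi),\ \operatorname{proj}_{[0,1]}(\lambda+\psi)\big)$$
has a fixed point, where both projections are Euclidean.

At this point, $\psi>0$ would force $\lambda=1$, and $\psi<0$ would force $\lambda=0$. Both contradict the boundary conditions, so $\psi=0$.

The first coordinate gives $\langle\varphi,w'-w\rangle\ge0$ for all $w'\in\Delta$. Thus $\varphi$ equals its minimum $c$ throughout $D_w$. Consequently
$$Q_{w,\lambda}\ge cP^*,\qquad 1-\delta\le Q_{w,\lambda}(D_w)=cP^*(D_w)\le c,$$
which proves the first claim.

Since $c\le1$, we also have $P^*(D_w)\ge1-\delta$. If $\delta<\min P^*$, this forces $D_w=\Omega$. Then $Q_{w,\lambda}=cP^*$, so $c=1$. ∎

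### 3.2 Round-Robin Scan

**Theorem 1.** *Let $\nu$ and $P^*$ be arbitrary distributions on $\Omega$. Let $i_0,\dots,i_{T-1}$ be any sequence containing every position, for example a single sweep $1,\dots,L$. For every $\delta\in(0,1)$ there is a Gibbs measure $\mu$ such that*
$$\nu G^\mu_{i_0}\cdots G^\mu_{i_{T-1}}\ \text{ is }\delta\text{-accurate},\qquad \operatorname{osc}(\log\mu)\le L\log(q^L/\delta).$$
*If $P^*$ has full support and $\delta<\min P^*$, then $\mu$ can be chosen so that this law is exactly $P^*$.*

The covering condition is necessary, because an unvisited position keeps its initial marginal.

*Proof.* Relabel the positions so that their last updates occur in the order $1,\dots,L$. Let $\ell(x,y)$ be the length of the longest common prefix of $x$ and $y$. Set $M=q^L/\delta$, and for $w\in\Delta$ define
$$\mu(x)=\sum_{y\in S}w_yM^{\ell(x,y)}\in[1,M^L].$$
The output law $Q_w$ is continuous in $w$. By Lemma 1 with $\psi\equiv0$, it suffices to prove that $Q_w(D_w^c)\le\delta$.

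Let
$$b_i(x)=M^{i-1}\sum_{y:\ \ell(x,y)=i-1}w_y .$$
This function depends only on $x_1,\dots,x_i$. If $x\notin D_w$, then $\sum_{i=1}^Lb_i(x)=\mu(x)$. Therefore
$$Q_w(D_w^c)\le\sum_{i=1}^LQ_w(b_i/\mu). \tag{2}$$

*The last update of position $i$.* Fix $x$, and let $W$ be the total weight of the sequences $y$ that agree with $x$ before position $i$. Each such $y$ disagrees with $x^{i\to a}$ at position $i$ for $q-1$ values of $a$. For the remaining value, their common prefix has length at least $i$. Hence
$$\sum_ab_i(x^{i\to a})=(q-1)M^{i-1}W,\qquad \sum_a\mu(x^{i\to a})\ge M^iW .$$
It follows that
$$G_i(b_i/\mu)(x)=\frac{\sum_ab_i(x^{i\to a})}{\sum_a\mu(x^{i\to a})}\le\frac{q-1}M. \tag{3}$$

*The subsequent updates.* Let $K$ be the product of the kernels applied after the last update of $i$. It changes only positions greater than $i$. So it leaves $b_i$ unchanged and reaches at most $q^{L-i}$ states from any $x$. Since $\mu K=\mu$, we have $K(x,x')\le\mu(x')/\mu(x)$. Thus
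$$K(b_i/\mu)(x)=b_i(x)\sum_{x'}\frac{K(x,x')}{\mu(x')}\le q^{L-i}\,\frac{b_i(x)}{\mu(x)}. \tag{4}$$

By (3) and (4), $G_iK(b_i/\mu)\le(q-1)q^{L-i}/M$ at every state. Substituting into (2) gives $Q_w(D_w^c)\le(q^L-1)/M<\delta$. ∎

**Remark 1.** If the $L$ conditionals could be unrelated to one another, a sweep could simply sample autoregressively. Theorem 1 requires them to come from one measure. Dependence is then symmetric: if a later token depends on an earlier one, the earlier update must depend on the noise that still occupies the later position. The construction makes use of this noise.

**Remark 2.** Take uniform noise on $\{0,1\}^2$ and $P^*=0.1\,\mathbb 1_{00}+0.9\,\mathbb 1_{11}$. Give the states $00,01,10,11$ the weights $M,1,4M,M^2$, and let $M\to\infty$. The first update writes $0$ only when the second noise bit is $0$, and then with probability $1/5$. The second update copies the first. The output tends to $P^*$, although the stationary law tends to $\mathbb 1_{11}$.

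### 3.3 Random Scan

A fixed scan order gives the sampler some information about its progress. We now remove this information as well, which leaves the textbook reversible chain.

**Theorem 2.** *Let $P^*$ be arbitrary, let $\delta\in(0,1)$, and suppose that*
$$T\ge\frac{4L(2h+3)}{\delta^2}.$$
*There is a Gibbs measure $\mu$ such that $\nu(G^\mu)^T$ is $\delta$-accurate and $\operatorname{osc}(\log(\mu/\nu))\le2Th\log(1/\Pi_{\min})$.*

The number of steps does not depend on $q$ or $\Pi$. For fixed $\delta$, the order $L\log L$ is optimal even among time-dependent samplers. Indeed, to produce a constant sequence whose token has noise probability at most $1/2$, the scan must visit a specified linear number of positions. This is a coupon collector problem.

We prove Theorem 2 in Appendix A. The proof surrounds each point of $D_w$ with a funnel whose slope at distance $d$ is $1/d$. The chain then spends only $O(Lh)$ expected steps in transit. However, those steps could cluster around time $T$. To prevent this, we flatten the landscape below a threshold, which spreads out the time at which the chain enters the funnels. This step is motivated by the near-exponential hitting times of Aldous and Brown (1992).

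### 3.4 Model Training

Theorems 1 and 2 obtain $\mu$ from a fixed point. If a binary classifier decides when to stop, a convex loss can be used instead. The following lemma, proved in Appendix B, explains why.

**Lemma 2.** *Let $(X,Y)$ be any random pair in $\Omega^2$, let $I$ be an independent uniform position, and put $\mathcal C(\mu)=-\mathbb E\log\mu(Y_I\mid X_{-I})$. There is a limit $(g_i)$ of conditionals of Gibbs measures, with random scan kernel $G^*$, such that*
$$\mathsf{Law}(X)\,G^*=\mathsf{Law}(X^{I\to Y_I})$$
*and, for every Gibbs measure $\mu$,*
$$\mathcal C(\mu)-\inf\mathcal C=\mathbb E\,\mathsf{KL}\big(g_I(\cdot\mid X_{-I})\,\big\|\,\mu(\cdot\mid X_{-I})\big).$$
*The infimum is attained if $X^{i\to Y_i}$ has full support for every $i$.*

The unrestricted best predictor is the leave-one-out denoiser $\mathsf{Law}(Y_i\mid X_{-i})$ (see Gourevitch et al., 2026). These predictors need not be the conditionals of any measure. Lemma 2 shows that forcing them to come from one measure does not change the law of the updated sequence.

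**Algorithm 1: Training.** The model is a Gibbs measure $\mu$ and a classifier $s:\Omega\to[0,1]$. Neither receives a time input.

1. Draw $Y\sim P^*$. Independently, draw $k\in\{1,\dots,L\}$ with probability $1/(kh)$.
2. Obtain $X$ by resampling a uniformly random set of $k$ positions of $Y$ from $\Pi$.
3. Draw an independent uniform position $I$, and take a stochastic gradient step on
$$\mathcal L(\mu,s)=-\mathbb E\log s(Y)-Lh\,\mathbb E\big[\log(1-s(X))+\log\mu(Y_I\mid X_{-I})\big].$$

This loss is convex in $\log\mu$ and the logits of $s$.

**Algorithm 2: Inference.**

1. Draw $x\sim\nu$.
2. With probability $s(x)$, return $x$. Otherwise apply one step of $G^\mu$ and repeat step 2.

**Theorem 3.** *Suppose that $\varepsilon=\mathcal L(\mu,s)-\inf\mathcal L$ is finite. Let $\hat P$ be the output law of Algorithm 2 and $N$ its number of updates. Then*
$$\mathsf{KL}(P^*\|\hat P)\le\varepsilon,\qquad \mathbb P(N\ge T)\le\frac{Lh}T+\sqrt{\varepsilon/2}\quad\text{for all }T\ge1.$$
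*If every token has positive $P^*$-probability at every position, then $\mathcal L$ has a minimizer. Every minimizer satisfies $\hat P=P^*$ and $\mathbb EN\le Lh$.*

We give the proof in Appendix C. The quantity $Lh$ is exactly the expected time a random scan needs to visit every position.

**Remark 3.** Lemma 2 also handles the time-dependent random scan. Draw $X_0\sim\nu$ and $Y\sim P^*$ independently, and set $X_{t+1}=X_t^{I_t\to Y_{I_t}}$ with independent uniform $I_t$. Then $\mathsf{Law}(X_T)\ge(1-Le^{-T/L})P^*$. Applying the lemma to each pair $(X_t,Y)$ gives measures $\mu_t$ whose dynamics reproduce these marginals arbitrarily well. Thus $T\ge L\log(2L/\delta)$ suffices.

## 4 Lower Bounds

### 4.1 Dependence on Accuracy

With a random scan, a fixed measure and a fixed number of steps, the logarithmic dependence on $1/\delta$ enjoyed by GGM is impossible.

**Theorem 4.**

*(a) For every noise $\nu$ there is a target $P^*$ such that, for all $\mu$ and all $T\ge L$,*
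$$\mathsf{TV}\big(\nu(G^\mu)^T,P^*\big)\ge\frac1{28\,qT}.$$

*(b) There are a noise $\nu=\Pi^{\otimes L}$ and a target $P^*$ such that, for all $\mu$ and all $T\ge1$,*
$$\mathsf{TV}\big(\nu(G^\mu)^T,P^*\big)\ge\min\Big\{\frac1{10},\ \frac{L\log L}{13\,T}\Big\}.$$

In both examples, certain states must release part of their initial mass and keep the rest. Some mass is then still in transit when the chain stops. The proof is in Appendix D.

### 4.2 Distance to the Stationary Law

Energies trained with short runs often have unrealistic long-run samples (Nijkamp et al., 2020). For some targets, every fast Glauber generator has this defect, however it is trained.

**Theorem 5.** *Let $L\ge17$, let $\nu$ be uniform on $\{0,1\}^L$, and let $P^*=\frac12\nu+\frac12\mathbb 1_{(1,\dots,1)}$. Run the Glauber dynamics of a normalized Gibbs measure $\mu$ from $\nu$ for $T$ steps, along any deterministic or independently drawn sequence of positions. If the output is within total variation $1/8$ of $P^*$, then*
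$$\mathsf{KL}(P^*\|\mu)\ge\frac{L^2}{256\,T}-1,\qquad \mathsf{TV}(P^*,\mu)\ge\frac18-2e^{-L^2/(32T)}.$$

The proof is in Appendix E. It follows that choosing $\mu\approx P^*$ and waiting for the chain to mix requires $\Omega(L^2)$ steps on this target. Theorems 1 and 2 therefore cannot be obtained from mixing time bounds.

## 5 Discussion and Limitations

One Gibbs measure is enough to generate any distribution in nearly linear time. Under the scan order used by GGM, a single sweep suffices.

Our results concern unrestricted models, as does the convergence theorem for GGM, which assumes a perfect classifier. Theorems 1 and 2 bound the range of the energy, but they give neither a small network nor an efficient way to find the fixed point. Theorem 3 supplies a training loss, but does not say that a given architecture can make its excess small. A direct implementation also evaluates $\mu$ at $q$ points per update. Time dependence may therefore still offer a computational advantage, and we have run no experiments.

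One quantitative gap remains. For a random scan with a fixed number of steps, we determine the order in $L$, but we only place the exponent of $1/\delta$ between $1$ and $2$.

## References

- E. Agoritsas, G. Catania, A. Decelle, B. Seoane. Explaining the effects of non-convergent sampling in the training of energy-based models. ICML, 2023.
- D. Aldous, M. Brown. Inequalities for rare events in time-reversible Markov chains I. *Stochastic Inequalities*, 1992.
- A. Banerjee, X. Xu, C. Moosmüller, H. Lee. Learning graph energies for finite-time generation. arXiv:2610.19946, 2026.
- E. Bengio, M. Jain, M. Korablyov, D. Precup, Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. NeurIPS, 2021.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- S. Gourevitch et al. Uniform diffusion models revisited: leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.
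- P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 1966.
- Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.
- T. Kathuria, S. Kumar. Leveraging pretrained language models as energy functions for Glauber dynamics text diffusion. arXiv:2605.04291, 2026.
- K. Korolev et al. Stop the sampler! Classifier-based adaptive stopping for sampling kernels. arXiv:2606.16073, 2026.
- R. Kumar, A. Tomkins, S. Vassilvitskii, E. Vee. Inverting a steady-state. WSDM, 2015.
- L. Lovász, P. Winkler. Efficient stopping rules for Markov chains. STOC, 1995.
- T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- L. Maystre, M. Grossglauser. ChoiceRank: identifying preferences from node traffic in networks. ICML, 2017.
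- J. Nash. Non-cooperative games. *Annals of Mathematics*, 1951.
- E. Nijkamp, M. Hill, S.-C. Zhu, Y. N. Wu. Learning non-convergent non-persistent short-run MCMC toward energy-based model. NeurIPS, 2019.
- E. Nijkamp, M. Hill, T. Han, S.-C. Zhu, Y. N. Wu. On the anatomy of MCMC-based maximum likelihood learning of energy-based models. AAAI, 2020.
- S. Sana et al. Mixing times of Glauber dynamics on masked language models. arXiv:2605.16378, 2026.
- H. Varma, D. Nagaraj, K. Shanmugam. Glauber Generative Model: discrete diffusion models via binary classification. ICLR, 2025. arXiv:2405.17035.
- A. Wang, K. Cho. BERT has a mouth, and it must speak: BERT as a Markov random field language model. NeuralGen Workshop, 2019.
- K. Zheng et al. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. arXiv:2409.02908, 2024.

## A Proof of Theorem 2

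**Construction.** Let $\rho(d)=\sum_{k=1}^d1/k$, with $\rho(0)=0$. For $w\in\Delta$, define
$$f(x)=\max_{y\in S}\big\{2h|S|\,w_y-\rho(d(x,y))\big\}.$$
Then $\operatorname{osc}f\le h$. Some $w_y$ is at least $1/|S|$, so $f\ge h>0$. Terms with $w_y=0$ are non-positive, so every maximizing $y$ lies in $D_w$.

For $\lambda\in[0,1]$, put
$$\theta=\max f-\lambda(h+1),\qquad F=(f-\theta)_+,\qquad \beta=2T\log\frac1{\Pi_{\min}},\qquad \mu=\nu e^{\beta F}.$$
We leave $\mu$ unnormalized, so $\mu\ge\nu$ pointwise. Also $\operatorname{osc}F\le h$, which gives the stated bound on $\log(\mu/\nu)$.

Let $Q_t=\nu G^t$, $u_0=\nu/\mu=e^{-\beta F}$ and $u_t=G^tu_0$. Reversibility gives $Q_t=\mu u_t$. Define
$$r(t)=\langle u_0,G^tu_0\rangle_\mu=\nu(u_t)=Q_t(u_0).$$
By (1), $r$ is non-increasing.

We apply Lemma 1 to $Q_T$ with $\psi=r(T)-\delta/2$. Both are continuous in $(w,\lambda)$. At $\lambda=0$ we have $F=0$, so $r(T)=1$. At $\lambda=1$ we have $F\ge1$, so $r(T)\le e^{-\beta}\le4^{-T}\le\delta/2$. It remains to show that $r(T)=\delta/2$ implies $Q_T(D_w^c)\le\delta$.

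Assume that $r(T)=\delta/2$, and set
$$B=\{x\notin D_w:f(x)\ge\theta\}.$$
Outside $D_w\cup B$ we have $u_0=1$. These states therefore have total $Q_T$-mass at most $Q_T(u_0)=\delta/2$. We must prove that $b:=Q_T(B)\le\delta/2$.

**Step 1: The chain spends little time in $B$.** Fix $x$ and $i$, and let $Z=\sum_a\Pi(a)e^{\beta F(x^{i\to a})}$. Then
$$0\le\mathsf{KL}\big(\mu(\cdot\mid x_{-i})\,\|\,\Pi\big)=\beta\,G_iF(x)-\log Z .$$
Since $Z\ge\Pi_{\min}\exp(\beta\max_aF(x^{i\to a}))$, we obtain
$$G_iF(x)\ge\max_aF(x^{i\to a})-\frac1{2T}.$$
The maximum is always at least $F(x)$.

If $x\in B$, choose a maximizer $y$ in the definition of $f(x)$. Since $y\in D_w$, the distance $d=d(x,y)$ is positive. At each of the $d$ positions where $x$ and $y$ differ,
$$F(x^{i\to y_i})\ge F(x)+\rho(d)-\rho(d-1)=F(x)+\frac1d .$$
Averaging over positions gives, at every state,
$$GF-F\ge\frac1L\mathbb 1_B-\frac1{2T}.$$
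Integrate against $Q_t$ and sum over $t<2T$. The left side telescopes to at most $h$, so
$$\sum_{t<2T}Q_t(B)\le L(h+1). \tag{5}$$

**Step 2: The occupation density has small variance.** Let $U=\sum_{t<T}u_t$ and $\Gamma=\nu(U)$. Monotonicity of $r$ gives $\Gamma\ge T\delta/2$.

The Efron–Stein inequality for the product measure $\nu$ states that $\operatorname{Var}_\nu U\le\sum_i\nu\big((U-V_i)^2\big)$ whenever each $V_i$ depends only on $x_{-i}$. Take $V_i=G_iU$ and use $\nu\le\mu$:
$$\operatorname{Var}_\nu U\le\sum_i\|U-G_iU\|_\mu^2=L\langle U,U-GU\rangle_\mu=L\langle U,u_0-u_T\rangle_\mu\le L\Gamma. \tag{6}$$
The last step uses $\langle U,u_0\rangle_\mu=\Gamma$ and $U,u_T\ge0$.

**Step 3: From total time to time $T$.** Let $g=G^T\mathbb 1_B$. Then $0\le g\le1$ and $\nu(g)=b$, so $\operatorname{Var}_\nu g\le b$. Since $\nu u_t\le\mu u_t=Q_t$, inequality (5) gives
$$\nu(Ug)\le\sum_{t<T}Q_t(g)=\sum_{t<T}Q_{T+t}(B)\le L(h+1).$$
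By Cauchy–Schwarz and (6),
$$\Gamma b=\nu(Ug)-\operatorname{Cov}_\nu(U,g)\le L(h+1)+\sqrt{L\Gamma b}\le L\Big(h+\frac32\Big)+\frac{\Gamma b}2 .$$
Therefore
$$b\le\frac{L(2h+3)}\Gamma\le\frac{2L(2h+3)}{T\delta}\le\frac\delta2 .\qquad∎$$

## B Proof of Lemma 2

Write $R=\mathsf{Law}(X)$ and $R'=\mathsf{Law}(X^{I\to Y_I})$. Define
$$J_i(x)=\mathbb P(I=i,\ X^{i\to Y_i}=x),\qquad c_i(x_{-i})=\tfrac1L\,\mathbb P(X_{-i}=x_{-i}).$$
The array $J$ has the marginals
$$\sum_aJ_i(x^{i\to a})=c_i(x_{-i}),\qquad \sum_iJ_i(x)=R'(x). \tag{7}$$
With $H=\log\mu$, it follows that
$$\mathcal C(\mu)=-\sum_{i,x}J_i(x)\log\mu(x_i\mid x_{-i})=\sum_{i,\,x_{-i}}c_i(x_{-i})\log\sum_ae^{H(x^{i\to a})}-\sum_xR'(x)H(x). \tag{8}$$

As a function of $H$, this is convex and non-negative, and its gradient is $RG^\mu-R'$. Its Hessian is bounded by some constant $\Lambda$, so $\|\nabla\mathcal C\|^2\le2\Lambda(\mathcal C-\inf\mathcal C)$. The gradient therefore tends to zero along any minimizing sequence. Pass to a subsequence along which all the conditionals converge, and call the limits $g_i$. Then $RG^*=R'$.

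The array $J_i^*(x)=c_i(x_{-i})g_i(x_i\mid x_{-i})$ consequently also satisfies (7). The last expression in (8) depends on $J$ only through these marginals. Hence, for every $\mu$,
$$\mathcal C(\mu)=-\sum_{i,x}J_i^*(x)\log\mu(x_i\mid x_{-i}).$$
Taking the limit along the subsequence gives $\inf\mathcal C=-\sum J_i^*(x)\log g_i(x_i\mid x_{-i})$, where terms with $J_i^*(x)=0$ are omitted. Subtracting gives the KL identity, which is an instance of the Pythagorean identity of Csiszár (1975).

Finally, suppose that every $J_i(x)$ is positive. On a sublevel set of $\mathcal C$, all conditionals are then bounded away from zero, so the differences of $H$ between neighboring states are bounded. The sublevel set is thus compact modulo additive constants, and the infimum is attained. ∎

## C Proof of Theorem 3

**Flow balance.** Let $R_k$ be the law of $X$ in Algorithm 1 given $k$. Then $R_L=\nu$, and we set $R_0=P^*$. Define
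$$m=Lh\cdot\mathsf{Law}(X)=\sum_{k=1}^L\frac LkR_k .$$
Note that $m\ge\nu>0$. Given $k$, the sequence $X^{I\to Y_I}$ has law $\frac kLR_{k-1}+(1-\frac kL)R_k$. The kernel from Lemma 2 therefore satisfies
$$mG^*=m+\sum_{k=1}^L(R_{k-1}-R_k)=m+P^*-\nu. \tag{9}$$

**An exact reference sampler.** Put $n=m+P^*$ and $s^*=P^*/n$. Run Algorithm 2 with $G^*$ and $s^*$, and let $K(x,x')=(1-s^*(x))G^*(x,x')$.

Equation (9) reads $n=\nu+nK$. Iterating it shows that the expected visit counts $v=\sum_{t\ge0}\nu K^t$ satisfy $v\le n$. In particular, the sampler stops almost surely. Its output law is $vs^*\le P^*$. Both sides have mass one, so they are equal. Its expected number of updates is
$$\sum_xv(x)(1-s^*(x))\le\sum_xm(x)=Lh .$$

**Comparison with the learned sampler.** One round consists of the stopping decision and, if the sampler continues, the choice of a position and a token. The KL divergence from a reference round to a learned round at state $x$ is
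$$\kappa(x)=\mathsf{KL}\big(\mathrm{Ber}(s^*(x))\,\|\,\mathrm{Ber}(s(x))\big)+\frac{1-s^*(x)}L\sum_i\mathsf{KL}\big(g_i(\cdot\mid x_{-i})\,\|\,\mu(\cdot\mid x_{-i})\big).$$

The classifier's part of $\mathcal L$ equals $-\sum_xn(x)\big[s^*\log s+(1-s^*)\log(1-s)\big](x)$, which is minimized at $s=s^*$. The remaining part is $Lh\,\mathcal C(\mu)$. By Lemma 2 and the identity $n(1-s^*)=m$,
$$\varepsilon=\sum_xn(x)\kappa(x).$$
By the chain rule, the KL divergence between the laws of the two complete runs is $\sum_xv(x)\kappa(x)\le\varepsilon$.

Data processing now gives $\mathsf{KL}(P^*\|\hat P)\le\varepsilon$. The bound on $N$ follows from Markov's inequality for the reference sampler and Pinsker's inequality. If $\varepsilon=0$, the two runs have the same law.

Finally, if each $Y_i$ has full support, the case $k=L$ shows that $X^{i\to Y_i}$ has full support. Lemma 2 then supplies a minimizing $\mu$. ∎

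## D Proof of Theorem 4

Write $Q_t=\nu G^t$ and $\epsilon=\mathsf{TV}(Q_T,P^*)$.

**(a)** Identify $\mathcal X$ with $\mathbb Z_q$. Choose a level set $C$ of $\sum_ix_i\bmod q$ with $\nu(C)\ge1/q$. It has at least two elements, and no update moves between two distinct elements of $C$.

Let $y$ be a least likely element of $C$ under $\nu$. Put $A=C\setminus\{y\}$ and $\alpha=\nu(A)\ge1/(2q)$. Let $P^*$ equal $\nu/2$ on $A$, with all remaining mass at $y$. In particular, $Q_T(C^c)\le\epsilon$.

Split $A$ into
$$A_0=\Big\{x\in A:G(x,x)\ge1-\frac1{4T}\Big\},\qquad A_1=A\setminus A_0 .$$
For $x\in A_0$ we have $Q_T(x)\ge\nu(x)G(x,x)^T\ge\frac34\nu(x)$. Hence $\nu(A_0)\le4\epsilon$, and
$$Q_T(A_1)\ge P^*(A_1)-\epsilon\ge\frac\alpha2-3\epsilon .$$

Any move out of a state in $A_1$ enters $C^c$, so $Q_{T-1}(A_1)\le4T\,Q_T(C^c)\le4T\epsilon$.

Next, $G^2\ge L^{-2}\sum_iG_i^2=G/L$ entrywise. Since $T\ge2$, this gives $Q_{T-1}(C^c)\le L\,Q_T(C^c)\le L\epsilon$.

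The set $A_1$ can be reached in one step only from $A_1\cup C^c$. Therefore
$$\frac\alpha2-3\epsilon\le Q_T(A_1)\le(4T+L)\epsilon .$$
As $4T+L+3\le7T$, we conclude that $\epsilon\ge\alpha/(14T)\ge1/(28qT)$.

**(b)** Let $\mathbf 0$ and $\mathbf 1$ be two distinct constant sequences. Choose $\Pi$ with $\nu(\mathbf 0)\ge0.9$, and let $P^*$ be uniform on $\{\mathbf 0,\mathbf 1\}$. Suppose that $\epsilon\le0.1$. Since $Q_T(z)\le G^T(\mathbf 0,z)+0.1$ for every $z$, we have
$$G^T(\mathbf 0,\mathbf 0)\ge0.3,\qquad G^T(\mathbf 0,\mathbf 1)\ge0.3 .$$

Let $E=\Omega\setminus\{\mathbf 0,\mathbf 1\}$. By (1), the return probabilities to $\mathbf 0$ are non-increasing. For $t\le T$, it follows that
$$G^T(\mathbf 0,E)\ge G^{T-t}(\mathbf 0,\mathbf 0)\,G^t(\mathbf 0,E)\ge0.3\,G^t(\mathbf 0,E). \tag{10}$$

For $1\le d\le L-1$, let $E_d\subseteq E$ consist of the states at distance $d$ from $\mathbf 1$. A path from $\mathbf 0$ to $\mathbf 1$ must step from distance $d$ to distance $d-1$. From any state in $E_d$, such a step has probability at most $d/L$. Hence
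$$\frac dL\sum_{t<T}G^t(\mathbf 0,E_d)\ge0.3 .$$
Summing over $d$ gives $\sum_{t<T}G^t(\mathbf 0,E)\ge0.3\,L\log L$. Together with (10), this yields
$$\epsilon\ge Q_T(E)\ge0.9\cdot0.3\cdot0.3\,\frac{L\log L}T\ge\frac{L\log L}{13\,T}.\qquad∎$$

## E Proof of Theorem 5

Let $|x|$ be the number of ones in $x$. Write $\mathbb P_\pi$ for the law of the chain started from $\pi$, and consider the event
$$\mathcal A=\{|X_T|-|X_0|\ge L/4\}.$$
By assumption, $\mathbb P_\nu(|X_T|=L)\ge3/8$. Hoeffding's inequality gives $\nu(|x|>3L/4)\le e^{-L/8}\le1/8$. Thus $\mathbb P_\nu(\mathcal A)\ge1/4$. Since $P^*\ge\nu/2$, we obtain $\mathbb P_{P^*}(\mathcal A)\ge1/8$.

Now start the chain from $\mu$ and condition on the positions $i_t$. We use the forward–backward martingale decomposition of Lyons and Zheng (1988). Put
$$p_t=\mu(1\mid X_{t,-i_t})=\mu(1\mid X_{t+1,-i_t}).$$
Then
$$|X_T|-|X_0|=\sum_{t<T}(X_{t+1,i_t}-p_t)+\sum_{t<T}(p_t-X_{t,i_t}).$$
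The first sum consists of martingale differences. The time reversal of the stationary chain is the Glauber dynamics with the positions in reverse order. So the second sum consists of martingale differences in reverse time.

Each difference lies in a predictable interval of length one. By the Azuma–Hoeffding inequality, each sum is at least $L/8$ with probability at most $\exp(-2(L/8)^2/T)$. Therefore
$$\mathbb P_\mu(\mathcal A)\le2e^{-L^2/(32T)} .$$

The two path laws arise by applying the same kernel to $P^*$ and to $\mu$. Data processing gives $\mathsf{TV}(P^*,\mu)\ge\mathbb P_{P^*}(\mathcal A)-\mathbb P_\mu(\mathcal A)$, which proves the total variation bound. It also gives
$$\mathsf{KL}(P^*\|\mu)\ge\frac18\log\frac1{\mathbb P_\mu(\mathcal A)}-\log2\ge\frac{L^2}{256\,T}-\frac98\log2\ge\frac{L^2}{256\,T}-1 .\qquad∎$$
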